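# Learning Unknown Parameter Sharing Trees from Sparse Data in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharing parameters among the conditional probability distributions (CPDs) of a graphical model makes learning from sparse data possible, but it presupposes an expert who knows what is shared. We ask how much data an efficient learner needs without this expert. Consider $k$ fully observed CPDs over $V$ values that obey an unknown Parameter Sharing Tree with at most $d$ parameters. We assume that $d\ge\max(k,V)$, and that a shared parameter refers to the same value in every CPD containing it. We give a polynomial-time algorithm that reaches average KL error $\varepsilon$ from
$$d+\min\{k\sqrt V,\;k^{3/4}\sqrt d\}$$
observations in total, up to a factor polynomial in $1/\varepsilon$ and in the logarithm of the problem size. It requires no separation between the CPDs and no bounds on their entries, and it returns a tree whose expected size is nearly linear in $d$. For constant $\varepsilon$ and $2V\le d\le kV$, we prove a matching lower bound for low-degree polynomial estimators. In particular, once $d\ge k^{3/2}$, the expert saves only a polylogarithmic factor in data at constant accuracy.

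## 1 Introduction

A table of $k$ distributions over $V$ values takes on the order of $kV$ observations to learn, and applications rarely supply that many. Niculescu, Mitchell and Rao [14] organized knowledge about equal entries into *Parameter Sharing Trees*, and derived closed-form estimators for a tree provided by an expert. They stressed that sharing should also be recovered when the expert does not know it, and proposed hill climbing on a Bayesian score for this purpose, without a guarantee.

This paper studies that recovery problem in the regime for which sharing is intended. A CPD may be observed so rarely that its sample contains a vanishing fraction of the values. Two identical CPDs may then have no observed value in common. We nevertheless learn the whole table in polynomial time.

Section 3 sets up the problem, for complete data and for sharing between entries of the same value. It shows that exhaustive search needs about $d$ observations for trees of size $d\ge\max(k,V)$. Section 4 contains the main technical step: a semidefinite relaxation of degree four certifies that sparse sampling noise has no unusually dense block. Section 5 turns this into a learner that needs about
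$$N^*=d+\min\{k\sqrt V,\;k^{3/4}\sqrt d\}$$
observations at constant accuracy. It competes with the best tree when no tree is exact, and otherwise it also returns a small tree. Section 6 shows that low-degree polynomial estimators cannot avoid the second term. This is an unconditional statement about those estimators, and only evidence about general algorithms. Section 7 gives an example, and the last section lists open questions.

## 2 Related Work

Parameter Sharing Trees come from [14]. They cover equalities between whole CPDs, as in context specific independence, and also equalities between single entries.

Efficient estimators with guarantees exist for simpler unknown structure. Huang, Lee, Dobriban and Hassani [10] treat distributions that differ from one common center in a few entries. Blanchard, Fermanian and Marienwald [2] find neighbouring tasks by pairwise comparison and average them. For diffuse distributions, such comparisons need at least about $\sqrt V$ observations per CPD. Jain and Orlitsky [11] learn a low-rank table from about rank times dimension observations, but a tree with $O(k\log k)$ parameters can have rank $k$. When $V$ and $d$ are both about $k$, these two approaches call for $k^{3/2}$ and $k^2$ observations, whereas our bound is $k^{5/4}$.

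The closest technical work is by Diakonikolas, Hopkins, Pensia and Tiegel [4], who certify bounds on sparse singular values of Gaussian matrices by counting cycles. We take that idea from them. Their bound fails for sparse counts, because the rows containing one common value already produce a large sparse singular value. Our certificate therefore also uses the boundedness of the column weights, and it allows unequal variances.

Several other ingredients are borrowed:

- estimating level sets by excess mass [15];
- using semidefinite programs to withstand sparsity [9] and monotone changes of the data [7];
- iterating matrix moment inequalities [1];
- building trees by repeated matching with random representatives [8, 13].

The lower bound uses the method of Schramm and Wein [16], which Luo and Gao [12] applied to graphon estimation. Our calculation is a discrete counterpart of those of Even, Giraud and Verzelen [5, 6] for Gaussian clustering, including their conditioning on the labels.

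## 3 A Framework for Unknown Parameter Sharing

A *table* $p=(p_{iw})$ has $k$ rows $p_i$, each a distribution over $V$ values.

**Sampling Assumption.** We observe $n_i$ draws from $p_i$, all draws being independent. The numbers $n_i$ are arbitrary, and $N=\sum_i n_i$.

This describes a conditional probability table once we condition on the observed parent configurations.

**Aligned Sharing Assumption.** A Parameter Sharing Tree gives each node a set of CPDs, called its scope, and a possibly empty set of values. The root has all CPDs in its scope, and the scopes of the children of a node partition its scope. The value sets along each path from the root to a leaf partition the $V$ values. A table $\theta$ *obeys* the tree if $\theta_{iw}=\theta_{jw}$ whenever some node has the value $w$ and has both $i$ and $j$ in its scope.

The *size* of a tree is the total size of its value sets, which is its number of parameters. Let $\mathcal T_d$ be the set of tables obeying some tree of size at most $d$. Throughout, $d\ge\max(k,V)$. The size of a tree satisfies this automatically when the CPDs are distinct.

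In [14] a shared parameter may occupy different positions in different CPDs. Such sharing cannot in general be exploited without an expert. Rows with half their entries equal to $3/(2V)$ and half equal to $1/(2V)$, in arbitrary positions, share all their parameters and still require on the order of $kV$ draws.

We use only one property of trees. Given an order of the rows, call $(i,w)$ a *jump* if $\theta_{iw}\ne\theta_{i+1,w}$. In depth-first order every scope is an interval, so a table in $\mathcal T_d$ has at most $d$ jumps. This remains true after deleting rows.

For nonnegative vectors put $H(y,z)=\sum_w(\sqrt{y_w}-\sqrt{z_w})^2$. Errors are measured by
$$\bar H(p,q)=\sum_i\frac{n_i}{N}H(p_i,q_i),\qquad \overline{KL}(p,q)=\sum_i\frac{n_i}{N}KL(p_i\|q_i).$$
If $y$ is a distribution and $z\neq0$, then
$$H(y,z/\|z\|_1)\le4H(y,z),\tag{3.1}$$
because $\sqrt{z/\|z\|_1}$ is the unit vector nearest to $\sqrt z$. We write $L=2+\log(kVN)$, and $C$ denotes absolute constants that may change from line to line.

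**THEOREM 3.1.** *With unlimited computation, every $p\in\mathcal T_d$ can be estimated with $E\bar H(p,\hat p)\le CdL/N$.*

For $d\le kV$, the class $\mathcal T_d$ allows $\lfloor d/V\rfloor$ unrelated CPDs. On the order of $d$ draws are therefore necessary even when the tree is known. So any advantage of the expert beyond logarithms is computational.

**Proof of Theorem 3.1:** Consider the matrices whose entries are multiples of $1/(NV)$ in $[0,1]$, whose row sums lie in $[1,1+1/N]$, and which have at most $d$ jumps in some order. There are at most $e^{CdL}$ of them. Choose one of maximum likelihood.

Rounding $p$ upwards gives a member whose likelihood is at least that of $p$. By Markov's inequality, a fixed member $q$ has such a likelihood with probability at most
$$\prod_i\Big(\sum_w\sqrt{p_{iw}q_{iw}}\Big)^{n_i}\le\exp\big(\tfrac12-\tfrac12N\bar H(p,q)\big).$$
Take a union bound, integrate the tail, and normalize the rows using (3.1). $\square$

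## 4 Certifying that Sparse Noise Has No Dense Block

Our learner will look for groups of CPDs that favour a common set of values. We need a tractable relaxation of such blocks that cannot fit noise.

### 4.1 Relaxed Blocks

Take variables $u_1,\dots,u_k$ and $v_1,\dots,v_V$, subject to $u_i^2=u_i$ and $v_w^2=v_w$. A *relaxed $(m,s)$-block* is a linear functional $\tilde E$ on polynomials of degree at most four with the following properties:

- $\tilde E1=1$, and $\tilde Ef^2\ge0$ whenever $\deg f\le2$.
- $0\le\tilde Eg'\le\tilde Eg$ whenever the monomial $g$ divides the monomial $g'$.
- $\tilde E(\sum_iu_i)^2\le m^2$ and $\tilde E(\sum_wv_w)^2\le s^2$.

Expectation over a random set of at most $m$ rows and $s$ columns is an example. For vectors $f,g$ of polynomials of degree at most two, the first property gives
$$(\tilde E\langle f,g\rangle)^2\le\tilde E\|f\|^2\cdot\tilde E\|g\|^2,\qquad \tilde Ef^TAf\le\|A\|\,\tilde E\|f\|^2,\tag{4.1}$$
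where $\|A\|$ is the operator norm. In particular $\tilde E\sum u_i\le m$ and $\tilde E\sum v_w\le s$.

**Noise Assumption.** $W$ is a $k\times V$ matrix of independent centered Poisson variables. Their intensities satisfy $\mu_{iw}\le x$ and $\sum_w\mu_{iw}\le n$, where $n\ge1$ and $0<x\le2n$.

Put $\lambda=nx$. This bounds $\langle\mu_i,\mu_j\rangle$, the expected number of coincidences between two rows.

### 4.2 A Random Matrix Inequality

For a random variable $X$, write $X\lesssim b$ if $(E|X|^q)^{1/q}\le q^Cb$ for all $q\ge L$. This relation is preserved by bounded numbers of sums and products, by square roots, by averages, and by maxima of $e^{O(L)}$ variables. It can also be applied conditionally and then iterated.

We use the matrix Rosenthal inequalities [3, Theorem A.1], with the usual symmetrization and dilation. Let $Z_w$ be independent matrices of dimensions $e^{O(L)}$, with $\max_w\|Z_w\|\lesssim R$.

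- **(R1)** If they are centered, then $\|\sum Z_w\|\lesssim\|\sum EZ_wZ_w^T\|^{1/2}+\|\sum EZ_w^TZ_w\|^{1/2}+R$.
- **(R2)** If they are positive semidefinite, then $\|\sum Z_w\|\lesssim\|\sum EZ_w\|+R$.

Since $|W_{iw}|\lesssim1+\sqrt x$ and $E|W_{iw}|\le2\mu_{iw}$, the scalar cases give, for $i\ne j$,
$$\begin{gathered}\|W_i\|_2^2\lesssim n,\qquad\|W_i\|_1\lesssim n,\\ |\langle W_i,W_j\rangle|\lesssim\sqrt\lambda+1+x,\qquad\sum_w|W_{iw}W_{jw}|\lesssim\lambda+1.\end{gathered}\tag{4.2}$$

Let $U$ be a submatrix of $W$ and let $\Gamma=UU^T$. Let $B$ be a fixed matrix of dimensions $e^{O(L)}$, divided into blocks $B_{ij}$ indexed by pairs of rows of $U$. Define $\Gamma\circ B$ to have blocks $\Gamma_{ij}B_{ij}$ for $i\ne j$, and *zero* blocks for $i=j$.

**LEMMA 4.1.** *Suppose $x\le1$. Let $b_0=\|B\|$, let $b_1$ be the largest norm of a block row or block column, and let $b_2$ be the largest norm of a block. Then*
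$$\|\Gamma\circ B\|\lesssim x\,b_0+\sqrt\lambda\,b_1+b_2.$$

**Proof of Lemma 4.1:** The matrix $\Gamma\circ B$ is four times the average, over sets $I$ of rows, of its restriction to $I\times I^c$. Fix $I$, and let $B'$ be the corresponding part of $B$. The restriction equals $\sum_wZ_w$ with $Z_w=D_wB'D'_w$. Here $D_w$ multiplies block row $i\in I$ by $U_{iw}$, and $D'_w$ multiplies block column $j\notin I$ by $U_{jw}$.

The $Z_w$ are independent and centered. The matrix $\sum_wEZ_wZ_w^T$ is block diagonal, and its $i$th block is dominated by $\lambda\sum_jB_{ij}B_{ij}^T$. Its norm is therefore at most $\lambda b_1^2$. The same holds for $\sum_wEZ_w^TZ_w$.

For a fixed matrix $A$ with block rows $A_i$, (R2) gives
$$\|D_wA\|^2=\Big\|\sum_iU_{iw}^2A_i^TA_i\Big\|\lesssim x\|A\|^2+\max_i\|A_i\|^2.$$
Apply this to $A=B'D'_w$, conditionally on $D'_w$. Then apply its transpose, with $D'_w$, to $B'$ and to each block row of $B'$. We obtain $\|Z_w\|\lesssim xb_0+\sqrt x\,b_1+b_2$. As $x\le\lambda$, (R1) finishes the proof. $\square$

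### 4.3 The Certificate

**THEOREM 4.2.** *Let $\Lambda\ge2$, $n\ge\Lambda$, $mx\ge\Lambda$ and $s=4n/x$. Assume one of the following:*

1. *$\lambda\ge\Lambda$;*
2. *$k\le mn/\Lambda$;*
3. *$n^4\ge k$ and $m\lambda\ge\Lambda^4\sqrt k$.*

*Then, with the supremum over all relaxed $(m,s)$-blocks,*
$$\sup_{\tilde E}|\tilde E\,u^TWv|\lesssim\Lambda^{-1/4}mn.$$

The first condition is the range of pairwise comparisons, and the second is the range of the operator norm. The third reaches beyond both, and is the source of the exponent $3/4$.

**Proof of Theorem 4.2:** Every bound below holds for the supremum over $\tilde E$.

*Conditions 1 and 2.* By (4.1) and (4.2),
$$(\tilde Eu^TWv)^2\le s\,\tilde Eu^TWW^Tu,\qquad \tilde E\sum_iu_i\|W_i\|_2^2\lesssim mn.$$
The off-diagonal part of the quadratic form is $\lesssim m^2(\sqrt\lambda+1+x)$. Hence
$$\frac{(\tilde Eu^TWv)^2}{(mn)^2}\lesssim\frac1{mx}+\frac1{\sqrt\lambda}+\frac1\lambda+\frac1n,$$
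which settles condition 1.

From now on $\lambda<\Lambda$, so $x<1$. Lemma 4.1, applied to the all-ones matrix, bounds the off-diagonal part by $\lesssim m(kx+\sqrt{k\lambda}+1)\lesssim m(kx+n)$. The same ratio is then $\lesssim1/(mx)+k/(mn)$, which settles condition 2.

*Condition 3.* We may now also assume $k>mn/\Lambda$. It follows that
$$kx\ge n,\qquad k\lambda^2\ge\Lambda^8(k/m)^2\ge\Lambda^6n^2,\qquad n^2\lambda\ge\sqrt k\,\lambda\ge\Lambda^3.\tag{4.3}$$
We apply Cauchy–Schwarz three times, removing repeated indices after each application.

*First application.* For each column $b$ put $g_b=\sum_iu_iW_{ib}\sum_{a\ne b}W_{ia}v_a$. Applying (4.1) to the vectors $(u_i)$ and $(u_i\langle W_i,v\rangle)$ gives
$$(\tilde Eu^TWv)^2\le m\,\tilde E\sum_{i,a}u_iv_aW_{ia}^2+m\,\tilde E\langle v,g\rangle.$$
The first term is $\lesssim m^2n\le(mn)^2/\Lambda$.

*Second application.* We have $(\tilde E\langle v,g\rangle)^2\le s\,\tilde E\|g\|^2$ and $s=4n^2/\lambda$. So it suffices to prove
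$$\tilde E\|g\|^2\lesssim m^2n^2\lambda/\Lambda.\tag{4.4}$$
Expand
$$\|g\|^2=\sum_{i,j}\;\sum_{a\ne b,\;c\ne b}u_iu_jv_av_c\,W_{ia}W_{ib}W_{jb}W_{jc}.$$
By (4.2), the terms with $i=j$ contribute $\lesssim mn^3=m^2n^2\lambda/(mx)$. Those with $i\ne j$ and $a=c$ contribute $\lesssim m^2\Lambda^2$. Both are within (4.4), by $mx\ge\Lambda$ and (4.3).

In the remaining terms, $i\ne j$ and $a,b,c$ are distinct. Split the rows uniformly at random into $I,J$, and the columns into $A_1,A_2,A_3$. The remaining sum is $108$ times the average of its restriction to
$$i\in I,\quad j\in J,\quad a\in A_1,\quad b\in A_2,\quad c\in A_3.$$
Fix a split and define the independent matrices
$$U=W_{I,A_1},\qquad G=W_{I,A_2}W_{J,A_2}^T,\qquad U'=W_{J,A_3}.$$
The restricted sum is $\sum_{a,c}v_av_cQ_{ac}$, where $Q_{ac}=\sum_{i,j}u_iu_jU_{ia}G_{ij}U'_{jc}$.

*Third application.* The value of $\tilde E$ on this sum is at most $s(\tilde E\sum Q_{ac}^2)^{1/2}$ in absolute value. We will show
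$$\tilde E\sum_{a,c}Q_{ac}^2\lesssim\Lambda^3m^2k\lambda^2.\tag{4.5}$$
By condition 3 the right side is at most $\Lambda^{-5}(m\lambda)^4$, so (4.5) implies (4.4).

With $\Gamma=UU^T$ and $\Gamma'=U'U'^T$,
$$\sum_{a,c}Q_{ac}^2=\sum_{i,i'\in I}\;\sum_{j,j'\in J}u_iu_{i'}u_ju_{j'}\,\Gamma_{ii'}\Gamma'_{jj'}G_{ij}G_{i'j'}.$$
Let $h_0=\|G\|$, let $h_1$ be the largest norm of a row or column of $G$, and let $h_2$ be its largest absolute entry. Lemma 4.1, applied to indicator matrices of rectangles, and (4.3) give
$$h_0\lesssim kx,\qquad h_1\lesssim\sqrt{k\lambda},\qquad h_2\lesssim\sqrt\Lambda.$$
There are three kinds of terms.

(a) *$i=i'$ and $j=j'$.* These contribute $\lesssim m^2n^2\Lambda$, which is within (4.5) by (4.3).

(b) *$j=j'$ and $i\ne i'$, or the reverse.* For fixed $j$ we have a quadratic form in the vector $(u_ju_i)_i$. Its matrix is $\Gamma'_{jj}(\Gamma\circ B)$, where $B_{ii'}=G_{ij}G_{i'j}$. In Lemma 4.1 we have $b_0\le h_1^2$, $b_1\le h_1h_2$ and $b_2\le h_2^2$. Summing over $j$ and using (4.1) and (4.3), the contribution is
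$$\lesssim m^2n\big(xk\lambda+\lambda\sqrt{k\Lambda}+\Lambda\big)\lesssim\Lambda m^2k\lambda^2.$$

(c) *$i\ne i'$ and $j\ne j'$.* Arrange the coefficients in a matrix $A$ whose rows are indexed by $(i,j')$ and whose columns are indexed by $(i',j)$. By (4.1) the contribution is at most $m^2\|A\|$.

Apply Lemma 4.1 to the factor $\Gamma_{ii'}$, conditionally on $G$ and $U'$. Then apply it to the factor $\Gamma'_{jj'}$ in each resulting submatrix. We are left with submatrices of $(G_{ij}G_{i'j'})$ in which some indices are fixed. Each of the pairs $\{i,i'\}$ and $\{j,j'\}$ supplies a weight $x$, $\sqrt\lambda$ or $1$, according as none, one or both of its indices are fixed.

In the chosen arrangement, $(G_{ij}G_{i'j'})$ is $G\otimes G^T$ up to a permutation of columns. Its submatrices therefore have norm at most $h_rh_{r'}$, where $r$ and $r'$ count the fixed indices in $\{i,j\}$ and in $\{i',j'\}$. Up to a factor $\Lambda$, the resulting bounds are:

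| Fixed indices | Bound |
|---|---|
| none | $k^2x^4$ |
| one | $k^{3/2}\lambda x^2$ |
| $\{i,j'\}$ or $\{i',j\}$ | $k\lambda^2$ |
| any other pair | $k\lambda x$ |
| three | $\sqrt k\,\lambda$ |
| four | $1$ |

Now $\sqrt k\,x^2=\sqrt k\,\lambda^2/n^2\le\Lambda\lambda$, while $x\le\lambda$ and $k\lambda^2\ge1$. Every entry of the table is thus at most $\Lambda^2k\lambda^2$. This proves (4.5). $\square$

## 5 Learning without the Expert

### 5.1 Learning - Unknown Tree, Full Data Observability, Polynomial Time

The next theorem does not assume that any tree is exactly right.

**THEOREM 5.1.** *There is an algorithm, running in time polynomial in $k$, $V$ and $N$, with the following guarantee. It receives $d\ge\max(k,V)$, $\varepsilon\in(0,1)$, and data from an arbitrary table $p$. If*
$$N\ge(L/\varepsilon)^C\Big(d+\min\{k\sqrt V,\;k^{3/4}\sqrt d\}\Big),\tag{5.1}$$
*then its output satisfies*
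$$E\bar H(p,\hat p)\le C\min_{\theta\in\mathcal T_d}\overline{KL}(p,\theta)+\varepsilon.$$

The algorithm estimates the level sets of the table and adds them up. Counts on entries far above a threshold only favour the correct level set. The analysis can therefore cap the intensities as in Section 4, although $p$ is unrestricted.

Put $\Lambda=(L^{C_1}/\varepsilon)^4$ for a large constant $C_1$, and put $\delta=1/\Lambda$.

**Algorithm:**

STEP 1. Group the CPDs according to the integer $b$ for which $2^b\le n_i<2^{b+1}$. Assign the uniform distribution to CPDs without data, and to groups holding fewer than $\varepsilon N/L$ draws. Treat each remaining group separately. From here on, $k$ denotes its size, $n=2^{b-1}$ and $\rho=d/k$.

STEP 2. Keep a Poisson$(n)$ number of draws from each CPD, and form the count matrix $Y$. If some CPD has too few draws, return uniform distributions.

STEP 3. For each threshold $t=t_r=(1+\delta)^r\delta n/V$, with $r\ge0$ and $t\le n$, put
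$$m=\min\{k,\lceil n/(\Lambda\rho t)\rceil\},\qquad s=2n/t.$$
Consider the matrices $F=\lceil k/m\rceil\,\tilde E\,uv^T$ with entries at most one, where $\tilde E$ is a relaxed $(m,s)$-block. Among them, find $\hat F_r$ maximizing $\sum_{i,w}F_{iw}(Y_{iw}-t)$ to within $1$.

STEP 4. Form $Z=t_0+\sum_r\delta t_r\hat F_r$ entrywise, and normalize its rows.

**Proof of Theorem 5.1:** Step 3 consists of polynomially many bounded semidefinite programs of polynomial size. Independent Bernoulli variables with inverse polynomial mean give an explicit interior point, so the ellipsoid method solves each in polynomial time.

It suffices to prove the bound with $C\varepsilon$ in place of $\varepsilon$. There are at most $2L$ groups, so the discarded ones hold at most $2\varepsilon N$ draws. For a retained group, (5.1) gives
$$n\ge\Lambda^3\Big(\rho+\min\{\sqrt V,(\rho^2k)^{1/4}\}\Big),\qquad\rho\ge1.\tag{5.2}$$
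Step 2 fails with probability at most $ke^{-n/3}\le\varepsilon$. We may therefore treat the $Y_{iw}$ as independent Poisson variables with means $M_{iw}=np_{iw}$. Fix $\theta\in\mathcal T_d$ and put $S=n\theta$.

*The noise at one threshold.* Fix $t$, and put $x=2t$ and $\mu=\min(M,x)$ entrywise. Write $Y=Y^-+Y^+$, with independent Poisson parts of means $\mu$ and $M-\mu$. Then $W=Y^--\mu$ satisfies the Noise Assumption.

We check the hypotheses of Theorem 4.2. If $m<k$, then $mx\ge2n/(\Lambda\rho)$ by the definition of $m$. If $m=k$, the same follows from $t\ge\delta n/V$ and $V\le\rho k$. So $mx\ge\Lambda$. By (5.2), one of two cases occurs:

- If $n\ge\Lambda^3\sqrt V$, then $\lambda\ge2n^2/(\Lambda V)\ge\Lambda$, which is condition 1.
- If $n^2\ge\Lambda^6\rho\sqrt k$, then $n^4\ge k$ and $m\lambda\ge\Lambda^4\sqrt k$, which is condition 3.

Hence, over all feasible $F$,
$$E\sup_F|\langle F,W\rangle|\le L^C\Lambda^{-1/4}kn.\tag{5.3}$$

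*A feasible comparison matrix.* Order the rows so that $S$ has at most $d$ jumps, and cut them into $\lceil k/m\rceil$ consecutive runs of at most $m$ rows. Call a run *bad* if it contains more than $n/t$ jumps. There are no bad runs if $m=1$. Otherwise $m\le2n/(\Lambda\rho t)$, and the bad runs contain at most $mdt/n\le2k/\Lambda$ rows.

Set $F^*=0$ on bad runs. On any other run, set $F^*=1$ in each column where some entry of $S$ in that run exceeds $t$, and $F^*=0$ elsewhere. The first row of the run accounts for at most $n/t$ such columns, and its jumps for at most $n/t$ more. Choosing a run uniformly at random shows that $F^*$ is feasible. Moreover, $F^*=1$ on at most $(m-1)d\le kn/(\Lambda t)$ entries with $S\le t$.

*The error at one threshold.* Let $O$ be the indicator matrix of $M>t$, and put
$$R(t)=\langle O-\hat F,\mu-t\rangle=\sum_{i,w}|O_{iw}-\hat F_{iw}|\min(|M_{iw}-t|,t).$$
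Near optimality of $\hat F$, together with $\hat F\le1$ and $Y^+\ge0$, gives
$$R(t)\le\langle O-F^*,\mu-t\rangle+\langle1-F^*,Y^+\rangle+\langle\hat F-F^*,W\rangle+1.$$
In expectation, an entry contributes $(M-t)_+$ to the first two terms if $F^*=0$, and $(t-M)_+$ if $F^*=1$. Bad runs contribute at most $2kn/\Lambda$. Entries with $F^*=1$ and $S\le t$ contribute at most $kn/\Lambda$. Any other entry contributes only if exactly one of $M$ and $S$ exceeds $t$. With (5.3),
$$ER(t)\le\sum_{i,w}|M_{iw}-t|\,\mathbf 1\{\text{exactly one of }M_{iw},S_{iw}\text{ exceeds }t\}+L^C\Lambda^{-1/4}kn.$$

*Adding the thresholds.* The grid has spacing at least $\delta/2$ in $\log t$, and $|M-t|$ is monotone between $M$ and $S$. For one entry, $\delta$ times the sum of the displayed summand over the grid is therefore at most
$$2\int_{\min(M,S)}^{\max(M,S)}\frac{|M-t|}{t}\,dt+\delta|M-S|=2\Big(M\log\frac MS-M+S\Big)+\delta|M-S|.$$
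There are at most $CL/\delta$ thresholds, so
$$E\sum_r\delta R(t_r)\le2n\sum_iKL(p_i\|\theta_i)+L^C\Lambda^{-1/4}kn.\tag{5.4}$$

*From level sets to entries.* Fix an entry, and let $e$ be its contribution to $\sum_r\delta R(t_r)$. If every $\hat F_r$ were equal to the true indicator, $Z$ would be within $\delta M+t_0$ of $M$.

Let $0<\zeta\le1$. The thresholds with $|t_r-M|\le\zeta M$ have total weight $\sum\delta t_r\le2\zeta M+2\delta M$. All the others satisfy $\min(|M-t_r|,t_r)\ge\zeta t_r/2$. Thus
$$|Z-M|\le2\zeta M+2e/\zeta+3\delta M+t_0.$$
Optimizing over $\zeta$ bounds the first two terms by $4\sqrt{eM}+4e$. Since $(\sqrt Z-\sqrt M)^2$ is at most both $|Z-M|$ and $(Z-M)^2/M$, we obtain
$$(\sqrt Z-\sqrt M)^2\le C(e+\delta M+t_0).$$
Sum over the entries, and use (5.4), (3.1) and the choice of $\Lambda$. For each retained group,
$$E\sum_iH(p_i,\hat p_i)\le C\sum_iKL(p_i\|\theta_i)+C\varepsilon k.\tag{5.5}$$
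The weights $n_i$ within a group differ by at most a factor of two, so summing over the groups finishes the proof. $\square$

### 5.2 Learning - Producing a Parameter Sharing Tree

The estimate can be converted into an explicit sharing scheme.

**THEOREM 5.2.** *Suppose $p\in\mathcal T_d$ and (5.1) holds with a sufficiently large absolute constant. In polynomial time one can output a tree of expected size at most $CL^3d$, and a table $\hat\theta$ obeying it, such that $E\,\overline{KL}(p,\hat\theta)\le\varepsilon$.*

The output need not be the generating tree, which the table itself does not determine.

**Proof of Theorem 5.2:** Put $\eta=\varepsilon/(CL^2)$, and run the preceding algorithm with accuracy $\eta^2$. Fix a retained group, and duplicate some of its rows once so that its size is $k=2^h$. Let $\Delta=\sum_i\|\hat p_i-p_i\|_1$. By (5.5) and $\|y-z\|_1\le2\sqrt{H(y,z)}$, we have $E\Delta\le C\eta k$. Put $\tau=\eta k/d$.

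In rounds $\ell=0,\dots,h-1$, pair the surviving rows by a perfect matching of minimum cost, where
$$c_\ell(i,j)=\sum_w\min(2^\ell|\hat p_{iw}-\hat p_{jw}|,\tau).$$
A fair coin selects the survivor of each pair, and the other row becomes its child. Each row reaches round $\ell$ with probability $2^{-\ell}$. Pairing consecutive survivors in the depth-first order of $p$ shows that, given $\hat p$, each round has expected cost at most $\tau d+\Delta$.

For the last survivor put $\theta_i=\hat p_i$. If $i$ became a child of $j$ in round $\ell$, let
$$D_i=\{w:2^\ell|\hat p_{iw}-\hat p_{jw}|>\tau\}.$$
Obtain $\theta_i$ from $\theta_j$ by keeping the entries outside $D_i$, and redistributing the mass on $D_i$ in proportion to $\hat p_i$, which is positive. This operation is a Markov kernel and so contracts $\ell_1$ distances. Hence
$$\|\theta_i-\hat p_i\|_1\le\|\theta_j-\hat p_j\|_1+2\sum_{w\notin D_i}|\hat p_{iw}-\hat p_{jw}|.$$
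Row $i$ has $2^\ell$ descendants, including itself. Therefore $\sum_i\|\theta_i-\hat p_i\|_1+\tau\sum_i|D_i|$ is at most twice the total matching cost, and has expectation at most $Ch\eta k$. In particular $E\sum_i|D_i|\le Chd$.

The successive mergers form a binary tree of scopes of depth $h$. Assign each value to the maximal scopes on which its column is constant. Their number is one more than the number of scopes on which the column is not constant. Each scope of the latter kind contains a child $i$ with $w\in D_i$, together with its parent, and each such pair lies in at most $h$ scopes. So the tree has size at most $V+h\sum_i|D_i|$.

Delete the duplicates. Join the at most $2L$ trees, and one leaf for the discarded CPDs, under a common root. The expected size is at most $CL^3d$, and the expected weighted $\ell_1$ error is at most $CL\eta$.

Finally put $\hat\theta=(1-\eta)\theta+\eta/V$, which preserves all sharing. For $y\ge z>0$ we have $y\log(y/z)\le(y-z)(1+\log(y/z))$. Thus
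$$KL(p_i\|\hat\theta_i)\le\big(1+\log(V/\eta)\big)\|p_i-\hat\theta_i\|_1,$$
and the theorem follows. $\square$

## 6 A Matching Lower Bound for Low-Degree Estimators

Polynomials of polylogarithmic degree are a standard model of efficient estimation, which captures many spectral and message passing methods [16]. We show that they need the second term of $N^*$, even for trees of depth one.

Let $d\ge2V$, and put
$$K=\lceil\sqrt k\rceil,\qquad V_0=\lfloor\min\{V/2,\;d/(4K)\}\rfloor.$$
Use the values $(w,+)$ and $(w,-)$ for $w\le V_0$, and give all other values probability zero. Draw independent uniform labels $z_i\in\{1,\dots,K\}$ and independent uniform signs $\sigma(c,w)$ for $c\le K$. Set
$$p_{i,(w,\pm)}=\frac{2\pm\sigma(z_i,w)}{4V_0}.$$
This table obeys a tree of size at most $V+2KV_0\le d$. Every CPD receives $n\ge1$ draws.

**THEOREM 6.1.** *Let $D\ge1$ and $(2D)^{24}n\le\sqrt{V_0}$. For all $i$ and $w\le V_0$, every polynomial $f$ of degree at most $D$ in the counts satisfies*
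$$E\big(f-p_{i,(w,+)}\big)^2\ge\big(1-V_0^{-1/2}\big)\operatorname{Var}\big(p_{i,(w,+)}\big).$$

Such estimators do essentially no better than ignoring the data. By contrast, an estimate with $\bar H\le\varepsilon$ reveals all but an $O(\varepsilon)$ fraction of the signs $\sigma(z_i,w)$. Since $k\sqrt{V_0}$ is of order $\min\{k\sqrt V,k^{3/4}\sqrt d\}$, the theorem matches the second term of (5.1) up to logarithms, for constant $\varepsilon$ and polylogarithmic $D$.

**Proof of Theorem 6.1:** Each draw $e$ has a row $i_e$, a uniform position $w_e$ and a sign. The positions are independent of the table, and we condition on them. Given the table, the signs are independent bits with means $X_e=\frac12+\frac14\xi_e$, where $\xi_e=\sigma(z_{i_e},w_e)$. A polynomial in the counts becomes a polynomial of no larger degree in these bits. After rescaling, the target is $\xi_0=\sigma(z_i,w)$.

Schramm and Wein [16] prove the following; see also [12, Proposition 1]. For conditionally independent bits with means in $[\tau_0,\tau_1]$, every polynomial of degree at most $D$ has mean squared error at least
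$$E\xi_0^2-\sum_{|\alpha|\le D}\frac{\kappa(\xi_0,(X_e)_{e\in\alpha})^2}{(\tau_0(1-\tau_1))^{|\alpha|}}.$$
Here $\alpha$ ranges over sets of draws, and $\kappa$ is the joint cumulant. With $\tau_0=1/4$ and $\tau_1=3/4$, this equals $1-\sum_\alpha\kappa_\alpha^2$, where $\kappa_\alpha=\kappa(\xi_0,(\xi_e)_{e\in\alpha})$ and $\kappa_\emptyset=0$.

Let $j=|\alpha|\ge1$ and $g=j+1$. Suppose that $\alpha$ and the target together involve $r$ rows. Conditioning on the labels, the law of total cumulance gives
$$\kappa_\alpha=\sum_\pi\kappa\big(\kappa(\xi_B\mid z):B\in\pi\big),$$
where $\pi$ ranges over partitions of the $g$ variables.

The inner cumulant vanishes unless $|B|\ge2$ and all members of $B$ have the same position. In that case it is the $|B|$th cumulant of a uniform sign, times the indicator that the rows of $B$ have equal labels. So $\kappa_\alpha=0$ unless at most $g/2$ positions occur.

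By independence, the outer cumulant vanishes unless the blocks of $\pi$ connect all $r$ rows. If they do, expand it in products of moments. Each moment of indicators equals $K^{-a}$, where $a$ is the number of independent label equalities it imposes. By connectivity, these exponents add up to at least $r-1$ in every product.

There are at most $g^g$ choices of $\pi$. The sign cumulants multiply to at most $g^{2g}$ in absolute value, and the absolute coefficients of the moment expansion add up to at most $g^{2g}$. Hence
$$|\kappa_\alpha|\le g^{5g}K^{-(r-1)}.$$

For given $j$ and $r$ there are at most $k^{r-1}(gn)^j$ sets $\alpha$. The probability that their positions, together with $w$, take at most $g/2$ values is at most $V_0^{g/2-1}(g/V_0)^j$. Using $k\le K^2$ and $r\le g\le2j$, we get
$$E\sum_\alpha\kappa_\alpha^2\le V_0^{-1/2}\sum_{j=1}^D\Big(\frac{(2D)^{23}n}{\sqrt{V_0}}\Big)^j\le V_0^{-1/2}.\qquad\square$$

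## 7 Example

In the email model of [14], each pair of an author and a topic has its own word distribution, and an oracle identifies the shared words. Suppose there are $k$ such distributions and $V=k$ words. Up to logarithms, constant accuracy takes the following total number of words.

| Tree size $d$ | Oracle, or exhaustive search | Polynomial time, no oracle | No sharing |
|---|---|---|---|
| about $k$ | $k$ | $k^{5/4}$ | $k^2$ |
| $k^{5/4}$ | $k^{5/4}$ | $k^{11/8}$ | $k^2$ |
| $k^{3/2}$ | $k^{3/2}$ | $k^{3/2}$ | $k^2$ |

In the first line, each distribution is observed about $k^{1/4}$ times. Two authors who spread their usage evenly over the vocabulary will usually have no word in common, even when their distributions are identical. Theorem 5.2 still learns the table.

## 8 Summary and Future Work

For complete data, aligned sharing and $d\ge\max(k,V)$, we showed how to learn an unknown Parameter Sharing Tree model in polynomial time from about $d+\min\{k\sqrt V,k^{3/4}\sqrt d\}$ observations at constant accuracy. When $d$ is at least $k\sqrt{\min(k,V)}$, this matches a learner who is given the tree, up to logarithms. Below that threshold, low-degree estimators provably need the additional data.

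Several questions remain. Our dependence on $1/\varepsilon$ is a large polynomial, and the semidefinite programs are too large for routine use. We do not have a lower bound against all polynomial-time algorithms. Trees with far fewer than $k$ parameters may allow better bounds. Finally, the probability mass and ratio constraints of [14] raise the same question when their groups of parameters are unknown.

## References

[1] A. S. Bandeira, K. Lucca, P. Nizić-Nikolac, and R. van Handel, *Matrix chaos inequalities and chaos of combinatorial type*, Proceedings of STOC (2025).

[2] G. Blanchard, J.-B. Fermanian, and H. Marienwald, *Estimation of multiple mean vectors in high dimension*, arXiv:2403.15038.

[3] R. Y. Chen, A. Gittens, and J. A. Tropp, *The masked sample covariance estimator: an analysis using matrix concentration inequalities*, Information and Inference, 1 (2012), pp. 2–20.

[4] I. Diakonikolas, S. B. Hopkins, A. Pensia, and S. Tiegel, *SoS certificates for sparse singular values and their applications: robust statistics, subspace distortion, and more*, Proceedings of STOC (2025).

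[5] B. Even, C. Giraud, and N. Verzelen, *Computation-information gap in high-dimensional clustering*, Proceedings of COLT (2024).

[6] B. Even, C. Giraud, and N. Verzelen, *Computational lower bounds in latent models: clustering, sparse-clustering, biclustering*, preprint, 2025.

[7] U. Feige and J. Kilian, *Heuristics for semirandom graph problems*, Journal of Computer and System Sciences, 63 (2001), pp. 639–671.

[8] A. Goel and D. Estrin, *Simultaneous optimization for concave costs: single sink aggregation or single source buy-at-bulk*, Proceedings of SODA (2003).

[9] O. Guédon and R. Vershynin, *Community detection in sparse networks via Grothendieck's inequality*, Probability Theory and Related Fields, 165 (2016), pp. 1025–1049.

[10] X. Huang, D. Lee, E. Dobriban, and H. Hassani, *Collaborative learning of discrete distributions under heterogeneity and communication constraints*, arXiv:2206.00707.

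[11] A. Jain and A. Orlitsky, *Linear-sample learning of low-rank distributions*, Proceedings of NeurIPS (2020).

[12] Y. Luo and C. Gao, *Computational lower bounds for graphon estimation via low-degree polynomials*, arXiv:2308.15728.

[13] A. Meyerson, K. Munagala, and S. Plotkin, *Cost-distance: two metric network design*, Proceedings of FOCS (2000).

[14] R. S. Niculescu, T. M. Mitchell, and R. B. Rao, *Exploiting parameter related domain knowledge for learning in graphical models*, Proceedings of the SIAM International Conference on Data Mining (2005).

[15] W. Polonik, *Measuring mass concentrations and estimating density contour clusters: an excess mass approach*, The Annals of Statistics, 23 (1995), pp. 855–881.

[16] T. Schramm and A. S. Wein, *Computational barriers to estimation from low-degree polynomials*, The Annals of Statistics, 50 (2022), pp. 1833–1858.
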